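# Noise Accumulation in Fast Extragradient Methods for Smooth Structured Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast extragradient method (FEG) of Lee and Kim has an $\mathcal O(1/k^2)$ rate on the squared gradient norm when the saddle gradient is $L$-Lipschitz and $\rho$-comonotone. Under unbiased noise of variance $\sigma^2$, its known guarantee has an extra term of order $k\sigma^2$, which is usually regarded as the price of acceleration. This paper determines when that term is real. For $\rho=0$, it is attained at step size $1/L$, but for every smaller step size the worst-case noise term is $\Theta(\sigma^2\log k)$. We also find its exact order for every variance schedule. For $\rho<0$, FEG reuses a gradient with a negative weight. Below step size $1/L$, the noise term then remains logarithmic on quadratic problems, but is $\Theta(k\sigma^2)$ on nonquadratic ones. Finally, we prove that a single-call method without the negative weight has error $\mathcal O(1/k^2+\sigma^2\log k)$ for all $\rho>-1/L$.

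## 1 Introduction

Minimax problems in machine learning are often nonconvex-nonconcave, and their gradients are usually estimated from samples. We consider
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y),$$
where the saddle gradient $F=(\nabla_xf,-\nabla_yf)$ is $L$-Lipschitz and $\rho$-comonotone [3], and only an unbiased estimate $\tilde F$ is available. With this oracle, the fast extragradient method of Lee and Kim [12] reads
$$
\begin{aligned}
z_{k+1/2}&=z_k+\beta_k(z_0-z_k)-(1-\beta_k)(\alpha+2\rho)\tilde Fz_k,\\
z_{k+1}&=z_k+\beta_k(z_0-z_k)-\alpha\tilde Fz_{k+1/2}-(1-\beta_k)2\rho\tilde Fz_k,
\end{aligned}
\tag{S-FEG}
$$
where $\beta_k=\frac1{k+1}$ and $-2\rho<\alpha\le1/L$. Without noise, $\|Fz_k\|^2=\mathcal O(1/k^2)$.

The stochastic analysis in [12] covers $\rho=0$ and $\alpha=1/L$. For constant variance it gives $\mathbb E\|Fz_k\|^2=\mathcal O(1/k^2+k\sigma^2)$, which the authors liken to the error accumulation of Nesterov's method. Later work has mostly responded by changing the algorithm. We ask whether FEG itself accumulates noise, and which part of it is responsible.

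Anchoring turns out to be compatible with a logarithmic noise term. Linear growth has two other causes. One is the extreme step size $1/L$. The other is the second use of $\tilde Fz_k$, which was introduced to handle $\rho<0$. No quadratic test problem can reveal this second cause.

The contributions are as follows.

- For $\rho=0$ and $\alpha<1/L$, the variance of iteration $t$ enters $\mathbb E\|Fz_k\|^2$ with weight of order $\frac{(t/k)^2}{k-t+1}$. This improves the known weight $(t/k)^2$ and is tight for every variance schedule.
- For every $\rho<0$ and every admissible step size, we construct smooth convex-concave problems on which S-FEG, started at a solution, has $\|Fz_k\|^2=\Omega(k\sigma^2)$ for every realization of the noise. For $\alpha<1/L$, this cannot happen on quadratic problems.
- For every $\rho>-1/L$, a single-call anchored method has both the accelerated rate and the improved noise term.

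## 2 Related work

### 2.1 Stochastic methods for convex-concave problems

Anchoring gives accelerated rates on the gradient norm [8, 12, 22]. The bound of [12] yields a sample complexity of order $\epsilon^{-4}$ for reaching gradient norm $\epsilon$. Variance reduction improves this to $\epsilon^{-3}$ under a stronger oracle [5]. Recursively adding anchors gives the near-optimal $\tilde{\mathcal O}(\epsilon^{-2})$ [6]. Single-sample anchored methods with vanishing step sizes converge in the last iterate but give up acceleration [10, 17]. Yoon and Loizou observe a diverging residual for a constant-batch stochastic Halpern iteration, and develop dual-anchor methods instead [20, 21]. See also [13]. To our knowledge, the $\mathcal O(k\sigma^2)$ term for S-FEG has not been improved.

For unanchored stochastic iterations of a nonexpansive map, last-iterate bounds are obtained in [7, 18] by comparison with restarted noiseless trajectories. The extragradient step need not be nonexpansive [9], and we use a different argument.

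### 2.2 Stochastic methods under negative comonotonicity

Multi-loop methods are given in [1, 6], and those of [1] cover the range $\rho>-1/L$. We know of no analysis of S-FEG with $\rho<0$. Table 1 summarizes our results.

**Table 1.** Worst-case value of $\mathbb E\|Fz_k\|^2/\sigma^2$ under constant variance, starting from a solution. The earlier bound was $\mathcal O(k)$, for $\rho=0$.

| Method | Quadratic $f$ | General $f$ |
|---|---|---|
| S-FEG, $\alpha=1/L$, $\rho\le0$ | $\Theta(k)$ | $\Theta(k)$ |
| S-FEG, $\alpha<1/L$, $\rho=0$ | $\Theta(\log k)$ | $\Theta(\log k)$ |
| S-FEG, $\alpha<1/L$, $\rho<0$ | $\Theta(\log k)$ | $\Theta(k)$ |
| Single-call method, $\rho>-1/L$ | $\mathcal O(\log k)$ | $\mathcal O(\log k)$ |

## 3 Preliminaries

**Assumption 1** (Lipschitz continuity). $\|Fz-Fz'\|\le L\|z-z'\|$ for all $z,z'\in\mathbb R^d$.

**Assumption 2** (Comonotonicity). For some $\rho\in(-1/L,0]$,
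$$\langle Fz-Fz',z-z'\rangle\ge\rho\|Fz-Fz'\|^2\qquad\text{for all }z,z'\in\mathbb R^d.$$

**Assumption 3** (Oracle). Each call returns $\tilde Fz_j=Fz_j+\xi_j$, where $\xi_j$ has mean zero conditionally on all earlier noise. Every noise vector drawn in iteration $t$, the iteration that produces $z_t$, has second moment at most $\sigma_t^2$.

These assumptions hold throughout. The upper bounds do not use that $F$ is a saddle gradient. We fix a zero $z_*$ of $F$ and write
$$D=\|z_0-z_*\|,\qquad r=-\rho,\qquad q=\alpha L,\qquad S_k=\sum_{t=1}^k\frac{t^2}{k^2}\cdot\frac{\sigma_t^2}{k-t+1}.$$
For S-FEG we put $\eta=\alpha-2r>0$. If $\sigma_t\equiv\sigma$, then $S_k=\Theta(\sigma^2\log(k+1))$. The positive constants $c,C$ may change from line to line.

## 4 S-FEG for Lipschitz continuous and monotone operators

The following theorem is proved in Section 7.

**Theorem 4.1.** *Let $\rho=0$ and $0<\alpha<1/L$. There is an absolute constant $C$ such that S-FEG satisfies, for all $k\ge1$,*
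$$\sqrt{\mathbb E\|Fz_k\|^2}\le\frac{2D}{\alpha k}+\frac{C\sqrt{S_k}}{1-\alpha L}.$$
*If $\sigma_t\equiv\sigma$, the last term can be replaced by $C\sigma\sqrt{\log(k+1)/(1-\alpha L)}$.*

The next example shows that $S_k$ is the correct order and that $\alpha<1/L$ is needed.

**Example 1.** Let $\rho\le0$ and $-2\rho<\alpha\le1/L$, and start S-FEG at $z_0=z_*=0$. (See Appendix A.)

(a) Fix $k$ and any $\sigma_1,\dots,\sigma_k$. For $f(x,y)=\sum_{t=1}^k\frac{Lx_ty_t}{\sqrt{k-t+1}}$ and suitable independent noise, $\|Fz_k\|^2\ge(q/e)^2S_k$.

(b) Let $\alpha=1/L$ and $\sigma_t\equiv\sigma$. For $f(x,y)=\frac L2(x^2-y^2)$ and suitable independent noise, $\mathbb E\|Fz_k\|^2\ge k\sigma^2/3$.

### 4.1 Comparison to the original analysis

In our notation, the stochastic bound of [12] for $\alpha=1/L$ gives
$$\mathbb E\|Fz_k\|^2\le\frac{4L^2D^2}{k^2}+12\sum_{t=1}^k\frac{t^2}{k^2}\sigma_t^2.$$
Any fixed reduction of the step size gains the factor $1/(k-t+1)$, while the noiseless bound changes only through $\alpha$. For instance, the schedule $\sigma_t^2\propto1/t$ was used in [12] to keep the noise term bounded. For $\alpha<1/L$, it drives that term to zero at the rate $\log k/k$.

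### 4.2 Comparison of sample complexities

Take $k$ of order $LD/\epsilon$ and a constant batch size of order $1+\sigma^2\log(k+1)/\epsilon^2$. Theorem 4.1 gives gradient norm $\epsilon$ with $\tilde{\mathcal O}(LD/\epsilon+LD\sigma^2/\epsilon^3)$ samples. Thus plain S-FEG reaches the $\epsilon^{-3}$ order of [5], up to a logarithm, without variance reduction or a stronger oracle. It does not reach the $\epsilon^{-2}$ order of the multi-stage method in [6].

## 5 S-FEG under negative comonotonicity

**Theorem 5.1.** *Let $\rho\le0$ and $-2\rho<\alpha\le1/L$. If $\sigma_t\equiv\sigma$, then S-FEG satisfies*
$$\sqrt{\mathbb E\|Fz_k\|^2}\le\frac{2D}{\eta k}+C\sigma\sqrt k.$$
*If $F$ is affine and $\alpha<1/L$, the last term can be replaced by $C\sqrt{S_k}$, for any variance schedule. The constants depend only on $\alpha L$ and $\rho L$.*

In view of Theorem 4.1, one might expect the affine assumption to be removable. It is not, however small $|\rho|$ is.

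**Theorem 5.2.** *Let $\rho<0$ and $-2\rho<\alpha\le1/L$. There is $c>0$, depending only on $\alpha L$ and $\rho L$, such that for every $\sigma>0$ and $T\ge2$ there exist*

- *a convex-concave $f$ in dimension $\mathcal O(T)$ whose saddle gradient is $\frac1L$-cocoercive,*
- *a starting point with $Fz_0=0$, and*
- *independent symmetric noise vectors of norm at most $\sigma$,*

*for which every realization of S-FEG satisfies*
$$\|Fz_k\|^2\ge c\,k\sigma^2\qquad\text{and}\qquad\|z_k-z_0\|\ge c\,\alpha k\sigma\qquad(2\le k\le T).$$

A $\frac1L$-cocoercive operator, meaning a $\frac1L$-comonotone one, satisfies Assumptions 1 and 2. To make $\rho$ the exact comonotonicity modulus, one can append the toy quadratic of [12, Section 4.4] as a separate noiseless block started at its solution.

The proof is in Appendix B. It first builds an outward spiral that obeys the noiseless recursion and violates cocoercivity by only a bounded amount. The noise then separates the query points enough to remove the violation.

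## 6 A single-call method for comonotone operators

Linear accumulation is not inherent to $\rho<0$. Starting from $w_0=z_0$, consider
$$
\begin{aligned}
z_{k+1}&=w_k+\beta_k(z_0-w_k)-(1-\beta_k)\alpha\tilde Fz_k,\\
w_{k+1}&=w_k+\beta_k(z_0-w_k)-\eta\tilde Fz_{k+1},
\end{aligned}
\tag{1}
$$
where $\beta_k=\frac1{k+1}$ and the sample $\tilde Fz_k$ is kept from the previous iteration. This is an anchored Popov method [19] with two step sizes, and it belongs to the family studied in [17]. What is new is the following guarantee.

**Theorem 6.1.** *Let $-\rho<\alpha<1/L$ and $\eta=\frac14(\alpha+\rho)(1-\alpha L)$. Then method (1) satisfies, for all $k\ge1$,*
$$\sqrt{\mathbb E\|Fz_k\|^2}\le\frac{3D}{\eta k}+C\sqrt{S_k},$$
*where $C$ depends only on $\alpha L$ and $\rho L$.*

## 7 Convergence analysis with two potential lemmas

Translate so that $z_0=0$. For random vectors, write $[X,Y]=\mathbb E\langle X,Y\rangle$ and $|X|^2=[X,X]$. Let $\mathcal F_t$ be generated by the noise of the first $t$ iterations. The set
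$$M=\{(z+rFz,\ Fz):z\in\mathbb R^d\}$$
is closed and monotone. For random pairs $(P_t,G_t)\in tM$, define
$$N_t=\frac{[G_t,P_t]}t,\qquad V_t=\frac\eta2|G_t|^2+N_t,\qquad N_0=V_0=0.$$
For $0\le s<t$,
$$[G_t-G_s,P_t-P_s]\ge(t-s)(N_t-N_s).\tag2$$
Indeed, equality holds for $s=0$. For $s\ge1$, the two sides differ by $st\big[\frac{G_t}t-\frac{G_s}s,\frac{P_t}t-\frac{P_s}s\big]\ge0$.

Since $(z_*,0)\in M$, we also have $N_t\ge-D|G_t|$. Hence, for $W\ge0$,
$$V_t\le W\quad\Longrightarrow\quad|G_t|\le\frac{2D}\eta+\sqrt{\frac{2W}\eta}.\tag3$$

For S-FEG, set
$$X_t=tz_t,\quad\hat X_t=tz_{t-1/2},\quad G_t=tFz_t,\quad\hat G_t=tFz_{t-1/2},\quad P_t=X_t+rG_t.$$
Put $m_t=(t-1)\xi_{t-1}$ and $\hat m_t=t\xi_{t-1/2}$. The method becomes
$$\hat X_t=X_{t-1}-\eta(G_{t-1}+m_t),\qquad X_t=\hat X_t-\alpha u_t,\qquad u_t=\hat G_t+\hat m_t-G_{t-1}-m_t.\tag4$$
In particular, $|G_t-\hat G_t|\le q|u_t|$. Here $V_t$ is the expectation of the potential in [12]. The first lemma extends their one-step estimate to noisy iterations with $\rho\le0$.

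**Lemma 7.1.** *For $-2\rho<\alpha\le1/L$, S-FEG satisfies, with an absolute constant $C$,*
$$V_t-V_{t-1}\le-\frac\alpha2(1-q^2)|u_t|^2+C\alpha t^2\sigma_t^2.$$

Summing this estimate produces the $k\sigma^2$ term. The second lemma is the main new tool. It uses (2) for all pairs of times and discounts old errors by the weights
$$\omega_j=\frac3{j+3}.$$
Comparing the last iterate with many earlier ones is familiar in convex minimization [16]. Here a bilinear form on sequences replaces the use of function values.

**Lemma 7.2.** *Let $\eta>0$ and $\kappa\ge0$. Suppose adapted square-integrable sequences satisfy $Y_0=0$, $\mathbb E[n_t\mid\mathcal F_{t-1}]=0$, and*
$$
\begin{aligned}
Y_t&=Y_{t-1}-\eta(H_t+n_t),\\
p_t&=Y_t-\kappa H_t+\eta e_t,&(p_t,H_t)&\in tM,\\
P_t&=Y_{t-1}-(\eta+\kappa)G_t+\eta e'_t,&(P_t,G_t)&\in tM.
\end{aligned}
$$
*Put $\delta_t=|n_t|^2+|e_t|^2+|e_t'|^2$. Then, for every $T\ge1$,*
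$$V_T\le8\eta\sum_{t=1}^T\omega_{T-t}\delta_t.$$

The errors $\delta_t$ include the extrapolation error, which is not bounded by the noise alone. It is, however, paid for by the decrease of the potential. The next lemma combines the two kinds of estimate.

**Lemma 7.3.** *Let $U_0=0$, $b_t\ge0$ and $\mu\ge1$. Suppose that, for all $T\ge1$,*
$$d_T\le U_{T-1}-U_T+b_T\qquad\text{and}\qquad U_T\le\mu\sum_{t=1}^T\omega_{T-t}d_t.$$
*Then*
$$U_T\le9\mu^2\sum_{t=1}^T\frac{b_t}{T-t+1}\qquad\text{and}\qquad U_T\le3\mu\log(T+1)\max_{t\le T}b_t.$$

The three lemmas are proved in Appendix C.

### 7.1 Convergence analysis for S-FEG

*Proof of Theorems 4.1 and 5.1.* For constant variance, summing Lemma 7.1 gives $V_k\le C\alpha k^3\sigma^2$. With (3), this proves the first assertion of Theorem 5.1.

Now let $q<1$, and suppose that either $r=0$ or $F$ is affine. Define
$$Y_t=X_t+2rG_t,\quad H_t=\frac{\alpha\hat G_t-2rG_t}\eta,\quad n_t=\frac{\alpha\hat m_t-2rm_t}\eta,\quad p_t=\frac{\alpha\hat X_t-2rX_t}\eta+rH_t.\tag5$$
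By (4), $Y_t=Y_{t-1}-\eta(H_t+n_t)$. If $r=0$, then $(p_t,H_t)=(\hat X_t,\hat G_t)\in tM$. If $F$ is affine, then $(p_t,H_t)$ is an affine combination of two points of the affine space $tM$, so it again lies in $tM$. Lemma 7.2 therefore applies with
$$\kappa=r,\qquad\eta e_t=\frac{\alpha^2}\eta u_t+2r(H_t-G_t),\qquad e_t'=G_t-H_t-n_t.$$
Since $|H_t-G_t|\le\frac\alpha\eta|u_t|$, we have $\delta_t\le C(\alpha/\eta)^4(|u_t|^2+t^2\sigma_t^2)$.

By Lemmas 7.1 and 7.2, the hypotheses of Lemma 7.3 hold with
$$U_t=V_t,\quad d_t=\frac{\alpha(1-q)}2\big(|u_t|^2+t^2\sigma_t^2\big),\quad b_t=C\alpha t^2\sigma_t^2,\quad\mu=\frac{C(\alpha/\eta)^3}{1-q}.$$
Thus $V_k\le C\mu^2\alpha k^2S_k$. For constant variance, also $V_k\le C\mu\alpha k^2\sigma^2\log(k+1)$. Apply (3) and divide by $k$, noting that $\eta=\alpha$ when $r=0$. ∎

### 7.2 Convergence analysis for the single-call method

*Proof of Theorem 6.1.* Put $Y_t=tw_t$, $H_t=tFz_t$, $n_t=t\xi_t$ and $\gamma=1-q$. Then (1) reads
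$$tz_t=Y_{t-1}-\alpha(H_{t-1}+n_{t-1}),\qquad Y_t=Y_{t-1}-\eta(H_t+n_t).$$
We compare this with an implicit step, in the spirit of [14]. Since $q<1$, the equation
$$G_t=tF\big((Y_{t-1}-\alpha G_t)/t\big)$$
has a unique solution, which is a Lipschitz function of $Y_{t-1}$. With $P_t=Y_{t-1}-(\alpha-r)G_t$, we have $(P_t,G_t)\in tM$. Set $P_0=G_0=0$, and let
$$\Delta_t=G_t-G_{t-1},\qquad E_t=H_t+n_t-G_t.$$

Lipschitz continuity gives $|H_t-G_t|\le q|E_{t-1}-\Delta_t|$. Both $H_t$ and $G_t$ are $\mathcal F_{t-1}$-measurable, hence orthogonal to $n_t$. Therefore
$$|E_t|^2\le q|E_{t-1}|^2+\gamma^{-1}|\Delta_t|^2+t^2\sigma_t^2.\tag6$$
Also $P_t-P_{t-1}=-\eta(G_{t-1}+E_{t-1})-(\alpha-r)\Delta_t$, so (2) yields
$$V_t-V_{t-1}\le-\Big(\alpha-r-\frac\eta2\Big)|\Delta_t|^2-\eta[\Delta_t,E_{t-1}].$$
Let $U_t=V_t+\eta|E_t|^2$. Use (6), the identity $\alpha-r=4\eta/\gamma$, and the bound $-2[\Delta_t,E_{t-1}]\le\gamma^{-1}|\Delta_t|^2+\gamma|E_{t-1}|^2$. This gives
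$$d_t:=\frac{\eta\gamma}2\big(|\Delta_t|^2+|E_{t-1}|^2+t^2\sigma_t^2\big)\le U_{t-1}-U_t+2\eta t^2\sigma_t^2.$$

Lemma 7.2 applies with $p_t=tz_t+rH_t$ and
$$\kappa=\alpha-r-\eta\ge0,\qquad e_t'=0,\qquad e_t=n_t+\frac\alpha\eta(H_t-G_t+\Delta_t-E_{t-1}).$$
Both $\eta\delta_t$ and $\eta|E_t|^2$ are at most $Cd_t$, so $U_T\le C\sum_t\omega_{T-t}d_t$. Lemma 7.3 gives $U_k\le C\eta k^2S_k$. As $N_k\ge-D|G_k|$, we obtain
$$\big(|G_k|-D/\eta\big)^2+2|E_k|^2\le D^2/\eta^2+Ck^2S_k.$$
By orthogonality and the Cauchy–Schwarz inequality,
$$|H_k|\le|H_k+n_k|\le|G_k|+|E_k|\le\big(1+\sqrt{3/2}\big)\frac D\eta+Ck\sqrt{S_k}.$$
Dividing by $k$ completes the proof. ∎

## 8 Discussion: negative weights in extragradient methods

Formula (5) explains Table 1. Over long times, S-FEG moves along a combination of two gradients with weights $\alpha/\eta$ and $-2r/\eta$. For affine $F$, this combination is itself a gradient at a nearby point. For nonlinear $F$, the noise allows the two gradients to differ persistently by a vector of size $\sigma$. Both can then point inward while their combination points outward. Runge–Kutta methods show a similar distinction: the nonlinear stability criterion of [4] requires nonnegative weights, whereas linear stability does not.

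Our results have two limits. First, Example 1(a) and Theorem 5.2 use a dimension that grows with the horizon, and noise that is independent but not identically distributed. The model of [12] allows this, but smaller bounds may hold in fixed dimension or for identically distributed additive noise. Second, we have not determined the sharp dependence of the constants on $1-\alpha L$.

## 9 Conclusion

We determined the order of the worst-case noise term of S-FEG under constant variance, for all admissible constant step sizes and all $\rho\le0$. It grows linearly exactly when $\alpha=1/L$ or $\rho<0$, and logarithmically otherwise. A single-call method retains both acceleration and the logarithmic noise term throughout the range $\rho>-1/L$.

## Appendix

### A Proof for Section 4

*Proof of Example 1.* Set the noise at integer indices to zero. For linear $F$, (4) gives
$$X_t=(I-\eta F+\alpha\eta F^2)X_{t-1}-\alpha t\xi_{t-1/2}.$$

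(a) Let $\xi_{t-1/2}$ be a vector of length $\sigma_t$ in the $(x_t,y_t)$-plane, with an independent uniform sign. On that plane, $F$ is a right-angle rotation multiplied by $\ell_t=L/\sqrt{k-t+1}$. Each later iteration multiplies the norm of this component of $X$ by
$$\sqrt{(1-\alpha\eta\ell_t^2)^2+\eta^2\ell_t^2}\ge1-\frac1{k-t+1}.$$
The product of these $k-t$ factors is at least $1/e$. Summing over the planes gives
$$\|Fz_k\|^2\ge\sum_{t=1}^k\Big(\frac{\alpha\ell_tt\sigma_t}{ek}\Big)^2=(q/e)^2S_k.$$

(b) Here $F=LI$ and $I-\eta F+\alpha\eta F^2=I$. Thus $Fz_k=-\frac1k\sum_tt\xi_{t-1/2}$. For independent noise of variance $\sigma^2$, its second moment is at least $k\sigma^2/3$. ∎

### B Proofs for Section 5

For two pairs $(z,g)$ and $(z',g')$, call
$$\langle g-g',z-z'\rangle-\|g-g'\|^2/L$$
their *slack*. Cocoercivity means that all slacks are nonnegative.

#### B.1 Interpolation by a convex-concave function

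The diagonal embedding below follows an idea of Krauss [11].

**Lemma B.1.** *Let $(z_i,g_i)$ be finitely many pairs of vectors in $\mathbb R^n$ with nonnegative slacks. Then there is a differentiable convex-concave $f$ on $\mathbb R^n\times\mathbb R^n$ whose saddle gradient is $\frac1L$-cocoercive and satisfies $F(z_i,z_i)=(g_i,g_i)$.*

*Proof.* Put $p_i=z_i-g_i/L$, so that $\langle g_i-g_j,p_i-p_j\rangle\ge0$. Let $f_0(x,y)$ be the mixed-strategy value of the matrix game with payoffs
$$\langle g_i,x\rangle-\langle g_j,y\rangle-\tfrac12\langle g_i-g_j,p_i+p_j\rangle,$$
where the maximizer chooses $i$ and the minimizer chooses $j$. The max-min formula shows that $f_0$ is convex in $x$, and the min-max formula shows that it is concave in $y$. The pure strategies $i=l$ and $j=l$ give, respectively,
$$f_0(x,p_l)\ge\langle g_l,x-p_l\rangle,\qquad f_0(p_l,y)\le-\langle g_l,y-p_l\rangle.$$
Hence $f_0(p_l,p_l)=0$ and $(g_l,g_l)\in F_0(p_l,p_l)$, where $F_0=\partial_xf_0\times\partial_y(-f_0)$.

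We use two standard facts about a finite convex-concave function $f_0$. The operator $F_0$ is maximal monotone [15]. The envelope
$$f(x,y)=\min_{x'}\max_{y'}\Big\{f_0(x',y')+\tfrac L2\|x'-x\|^2-\tfrac L2\|y'-y\|^2\Big\}$$
is differentiable and convex-concave, and its saddle gradient is the Yosida approximation $L\big(I-(I+F_0/L)^{-1}\big)$ [2]. This operator is $\frac1L$-cocoercive. The resolvent maps $(z_l,z_l)$ to $(p_l,p_l)$, which gives the claim. ∎

#### B.2 An almost cocoercive spiral

Multiplying $F$ and the noise by $\eta$, we may assume $\eta=1$, so that $\alpha=1+2r$. The rescaled $L$ and $r$ depend only on the original $\alpha L$ and $\rho L$. Constants in the rest of Appendix B may depend on them. With $z_0=0$, and with $g_j$ in place of $\tilde Fz_j$, the recursion is
$$z_{t-1/2}=\big(1-\tfrac1t\big)(z_{t-1}-g_{t-1}),\qquad\alpha g_{t-1/2}=\big(1-\tfrac1t\big)(z_{t-1}+2rg_{t-1})-z_t.\tag7$$

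**Lemma B.2.** *Let $r>0$. There are pairs $(z_j,g_j)$, $j=0,\frac12,1,\dots$, of elements of $L^2(\mathbb R)$ that satisfy (7), vanish for $j\le1$, and have all slacks at least $-C_0$ for a constant $C_0>0$. Moreover, $\|z_t\|=t$ and $\|g_t\|^2\ge ct$ for all integers $t\ge2$.*

*Proof.* Fix a smooth function supported in $[0,1]$ with unit $L^2$ norm, and let $\chi(\theta)$ be its translate by $\theta$. The correlation $R(x)=\langle\chi(\theta+x),\chi(\theta)\rangle$ is smooth and even. It satisfies $R(0)=1$, $R''(0)<0$, and $R(x)<1$ for $x\ne0$. Therefore
$$1-R(x)\ge cx^2\qquad(|x|\le3).$$

Let $\theta_t=2\sqrt t$, and write $\chi_t,\chi_t',\chi_t''$ for the curve and its derivatives at $\theta_t$. Set $z_0=g_0=z_1=g_1=0$. For integers $t\ge2$, set
$$z_t=t\chi_t,\qquad g_t=A\chi_t-\sqrt t\,\chi_t',$$
where $A$ is a large constant to be chosen. Define the half-integer pairs by (7). The norm assertions hold because $\chi_t\perp\chi_t'$. Below, only constants with a subscript $A$ depend on $A$.

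Since $\theta_t-\theta_{t-1}=t^{-1/2}+\mathcal O(t^{-3/2})$, Taylor expansion gives
$$
\begin{aligned}
\big(1-\tfrac1t\big)z_{t-1}&=t\chi_t-\sqrt t\,\chi_t'-2\chi_t+\tfrac12\chi_t''+\mathcal O(t^{-1/2}),\\
\big(1-\tfrac1t\big)g_{t-1}&=A\chi_t-\sqrt t\,\chi_t'+\chi_t''+\mathcal O_A(t^{-1/2}).
\end{aligned}
$$
Say that the indices $t-\frac12$ and $t$ have *level* $t$. The pair with index $0$ equals the pair with index $\frac12$, so it can be ignored. By (7), every pair of level $t\ge1$ has the form
$$z=t\chi_t+\mathcal O_A(1),\qquad g=a\chi_t-\sqrt t\,\chi_t'+b\chi_t''+\mathcal O_A(t^{-1/2}),\tag8$$
where $0\le b\le1$ and $a\in\{A,A'\}$, with
$$A'=\frac{2rA-2}{1+2r}\le A.$$
Because $r>0$, we can make $A'$ as large as we wish. This is the only use of $r>0$. Both $z$ and $g$ are supported in $[\theta_t-2,\theta_t+1]$.

Consider two pairs of levels $t$ and $s$, and put $x=\theta_t-\theta_s$.

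*Case $|x|>3$.* The supports are disjoint, so the slack is the sum of $\langle g,z\rangle-\|g\|^2/L$ over the two pairs. By (8), the term of level $t$ is at least $(A'-C)t-C_A\sqrt t$. This is bounded below if $A$ is large.

*Case $|x|\le3$.* Then $s\asymp t$, and $h=|t-s|$ satisfies $h\asymp|x|\sqrt t$. Put
$$Z=t\chi_t-s\chi_s,\qquad W=\sqrt t\,\chi_t'-\sqrt s\,\chi_s'.$$
We have $\|Z\|\le Ch\sqrt t$ and $\|W\|\le Ch$. Moreover,
$$
\begin{aligned}
\langle\chi_t,Z\rangle&=t-sR(x)\ge ch^2-h,\\
|\langle\chi_t'',Z\rangle|&=|tR''(0)-sR''(x)|\le C(h+h^2),\\
|\langle W,Z\rangle|&=\tfrac12\sqrt{st}\,|xR'(x)|\le Ch^2.
\end{aligned}
$$
By symmetry, the first two bounds also hold for $-\langle\chi_s,Z\rangle$ and $|\langle\chi_s'',Z\rangle|$.

By (8), the two points differ by $Z+\mathcal O_A(1)$, and the two values of $g$ differ in norm by at most $Ch+C_A$. The remainders $\mathcal O_A(t^{-1/2})$ contribute $\mathcal O_A(h)$ to the inner product with $Z$. The slack is therefore at least
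$$(cA'-C)h^2-C_A(h+1).$$
This is also bounded below if $A$ is large. Fixing such an $A$ completes the proof. ∎

#### B.3 Proof of Theorem 5.2

Take the span of the spiral vectors $z_j,g_j$ with $j\le T$. Adjoin new orthonormal directions $o_j$ for $j=\frac12,1,\dots,T-\frac12$. The resulting space has dimension $\mathcal O(T)$. Let $\zeta_0=0$ and $\zeta_j=\pm\sigma o_j/\sqrt2$, with independent uniform signs. Let $\tau_j$ be the iterates of S-FEG for the operator $\frac L2I$, started at zero with noise $\zeta_j$.

We have $\tau_0=\tau_{1/2}=0$. For $j\ge1$, the vector $\tau_j$ lies in the span of $\{o_i:i<j\}$. The noise $\zeta_{j-1/2}$ enters it with coefficient $-\alpha$ if $j$ is an integer, and with coefficient $-(1-1/t)$ if $j=t-\frac12$. Both have absolute value at least $\frac12$. Thus, for $i<j$ and $j\ge1$,
$$\|\tau_j-\tau_i\|^2\ge\sigma^2/8,\tag9$$
even when $\tau_i$ and $\tau_j$ come from different sign patterns.

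Let $\varepsilon^2=L\sigma^2/(32C_0)$. Consider the finite family
$$\big(\varepsilon z_j+\tau_j,\ \varepsilon g_j+\tfrac L2\tau_j\big),$$
over all $j\le T$ and all sign patterns. By orthogonality, the slack of two members is $\varepsilon^2$ times the slack of their spiral parts, plus $\frac L4\|\tau_j-\tau_i\|^2$. If the indices agree, or are $0$ and $\frac12$, the spiral parts coincide and the slack is nonnegative. Otherwise, (9) shows that it is at least $-\varepsilon^2C_0+L\sigma^2/32=0$.

Apply Lemma B.1 to this family. The resulting $F$ satisfies $F(0)=0$. Run S-FEG from zero with noise $(\zeta_j,\zeta_j)$, which has norm at most $\sigma$. The recursion is linear in the points, the gradients and the noise. By induction, iterate $j$ is therefore $(\varepsilon z_j+\tau_j,\ \varepsilon z_j+\tau_j)$. For $2\le k\le T$, iterate $k$ has norm at least $\varepsilon k$ and squared gradient norm at least $c\varepsilon^2k$. Undoing the rescaling proves the theorem. ∎

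### C Proofs for Section 7

#### C.1 Proof of Lemma 7.1

Let $\Delta=G_t-G_{t-1}$. By (4),
$$P_t-P_{t-1}=-\alpha u_t-\eta(G_{t-1}+m_t)+r\Delta.$$
Apply (2) with $s=t-1$, and use $\eta/2+r=\alpha/2$. This gives
$$V_t-V_{t-1}\le\frac\alpha2\big(|\Delta-u_t|^2-|u_t|^2\big)-\eta[\Delta,m_t].$$

Suppose we set $m_t=\hat m_t=0$ in iteration $t$. By Lipschitz continuity, $\hat G_t$ changes by at most $\|m_t\|$, and $G_t$ by at most $2\|m_t\|+\|\hat m_t\|$. The resulting vectors, like $G_{t-1}$, are $\mathcal F_{t-1}$-measurable and hence orthogonal to $m_t$ and $\hat m_t$. So every inner product $[\cdot,\cdot]$ of $G_{t-1}$, $G_t$ or $\hat G_t$ with $m_t$ or $\hat m_t$ is $\mathcal O(t^2\sigma_t^2)$.

Since $\Delta-u_t=G_t-\hat G_t+m_t-\hat m_t$, we obtain
$$|\Delta-u_t|^2\le q^2|u_t|^2+Ct^2\sigma_t^2,\qquad-[\Delta,m_t]\le Ct^2\sigma_t^2.$$
The claim follows because $\eta\le\alpha$. ∎

#### C.2 A bilinear form on sequences

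Fix $T$ and put $a_t=1/\omega_{T-t}=1+(T-t)/3$. For a sequence $g_0,\dots,g_T$ of random vectors or real numbers, write $\nabla g_t=g_t-g_{t-1}$. Let $\bar g$ minimize
$$\sum_{t=1}^T|\nabla h_t|^2+\sum_{t=1}^{T-1}\frac{|g_t-h_t|^2}{a_t}\qquad\text{subject to }h_0=g_0,\ h_T=g_T.\tag{10}$$
Equivalently, $\bar g$ has these endpoint values and
$$\bar g_t-a_t(\bar g_{t+1}-2\bar g_t+\bar g_{t-1})=g_t\qquad(0<t<T).\tag{11}$$
Define
$$B(v,g)=\sum_{t=1}^T[\nabla v_t,\nabla\bar g_t].$$
Summation by parts and (11) give
$$B(v,g)=\sum_{t=1}^T[\nabla\bar v_t,\nabla\bar g_t]+\sum_{t=1}^{T-1}\frac{[v_t-\bar v_t,g_t-\bar g_t]}{a_t}.$$
Thus $B$ is symmetric and positive semidefinite, and $B(g,g)$ is the minimum in (10).

**Lemma C.1.**

(a) *There are weights $\lambda_{st}=\lambda_{ts}\ge0$ such that*
$$B(v,g)=\sum_{0\le s<t\le T}\lambda_{st}[v_t-v_s,g_t-g_s].$$
*For each $t\ge1$, we have $\sum_{s\ne t}\lambda_{st}\le1/a_t$, and $\lambda_{st}$ is nondecreasing in $s$ on $1\le s<t$.*

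(b) *For every real sequence with $N_0=0$, $\sum_{s<t}\lambda_{st}(t-s)(N_t-N_s)=N_T$.*

(c) *If $g_0=0$, then $B(g,g)\le\sum_{t=1}^T|g_t|^2/a_t$.*

(d) *If $v_0=Y_0=0$ and $Y_t=Y_{t-1}-v_t$, then $B(v,Y)\le-\frac12|v_T|^2-\frac1{20}B(v,v)$.*

*Proof.* (a) By the maximum principle for (11), $\bar g_s=\sum_tJ_{st}g_t$ for a stochastic matrix $J$. Summation by parts gives
$$B(v,g)=[v_0,g_0-\bar g_1]+\sum_{s=1}^{T-1}\frac{[v_s,g_s-\bar g_s]}{a_s}+[v_T,g_T-\bar g_{T-1}].$$
The symmetric matrix of $B$ therefore has zero row sums and nonpositive off-diagonal entries, which we call $-\lambda_{st}$. Its diagonal entry at $t\ge1$ is at most $1/a_t$, using $a_T=1$ when $t=T$.

For $0<s<t$, we have $\lambda_{st}=J_{st}/a_s$. On $0\le s\le t$, the sequence $s\mapsto J_{st}$ is nonnegative, vanishes at zero, and is convex by (11). Hence it is nondecreasing, and so is $1/a_s$.

(b) The sequence $g_t=t$ satisfies $\bar g=g$, so $B(N,g)=N_T$.

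(c) Take $h=(0,\dots,0,g_T)$ in (10).

(d) The case $T=1$ is immediate, so let $T\ge2$. Put
$$w_t=-\nabla\bar Y_t,\qquad\psi_t=w_{t+1}-w_t,\qquad\varphi_t=Y_t-\bar Y_t.$$
Then $v_t=w_t-\nabla\varphi_t$ and $\varphi_0=\varphi_T=0$. By (11), $\varphi_t=a_t\psi_t$ for $0<t<T$. Consequently,
$$-B(v,Y)=[v_T,w_T]-\sum_{t=1}^{T-1}[w_t,\psi_t]+\sum_{t=1}^{T-1}\frac{[\nabla\varphi_t,\varphi_t]}{a_t}.$$
Insert the identities
$$
\begin{aligned}
2[v_T,w_T]&=|v_T|^2+|w_T|^2-|\varphi_{T-1}|^2/a_T,\\
-2[w_t,\psi_t]&=|w_t|^2-|w_{t+1}|^2+|\psi_t|^2,\\
2[\nabla\varphi_t,\varphi_t]&=|\varphi_t|^2-|\varphi_{t-1}|^2+|v_t-w_t|^2.
\end{aligned}
$$
We obtain
$$-2B(v,Y)-|v_T|^2=|w_1|^2+\sum_{t=1}^{T-1}\left\{\Big(1+a_t-\frac{a_t^2}{a_{t+1}}\Big)|\psi_t|^2+\frac{|v_t-w_t|^2}{a_t}\right\}.\tag{12}$$
The coefficient of $|\psi_t|^2$ equals $1-\frac{a_t}{3a_{t+1}}\ge\frac59$.

Now bound $B(v,v)$ by taking $h=(0,w_1,\dots,w_{T-1},v_T)$ in (10). The increments of $h$ are $w_1,\psi_1,\dots,\psi_{T-2}$ and $\frac73\psi_{T-1}$. Since $(\frac73)^2\le10\cdot\frac59$, the value $B(v,v)$ is at most ten times the right side of (12). ∎

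#### C.3 Proof of Lemma 7.2

We use only that $M$ is closed and monotone. Dividing $Y$, $p$, $P$, $\kappa$ and the first coordinate of $M$ by $\eta$, we may assume $\eta=1$.

At the final time, replace $(H_T,n_T,e_T)$ by $(G_T,0,e_T')$, and $Y_T$ by $Y_{T-1}-G_T$. The hypotheses on $Y,p,H,n,e$ still hold, and now $p_T=P_T$. We keep the original $\delta_t$, so that $|n_t|^2+|e_t|^2\le\delta_t$. Extend all sequences by zero at time $0$, and put
$$v=H+n,\qquad\Sigma=\sum_{t=1}^T\delta_t/a_t.$$

*Step 1: Monotonicity between all pairs of times.* By (2) for the pairs $(p_t,H_t)$ and Lemma C.1(a,b), we have $N_T\le B(H,p)$. Since $B(H,H)\ge0$,
$$N_T\le B(v,Y)+B(v,e)-B(n,e)-B(n,Y).$$
Positive semidefiniteness gives
$$B(v,e)\le\tfrac1{20}B(v,v)+5B(e,e),\qquad-B(n,e)\le\tfrac12B(n,n)+\tfrac12B(e,e).$$
By Lemma C.1(c,d) and $v_T=G_T$,
$$V_T\le6\Sigma-B(n,Y).\tag{13}$$

*Step 2: Dependence on recent noise.* Let $Q_s=I-\mathbb E[\,\cdot\mid\mathcal F_{s-1}]$ and $\Pi_s=Q_s-Q_{s+1}$. The $\Pi_s$ are mutually orthogonal projections, and $\Pi_sn_s=n_s$. Fix $1\le s\le t$.

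Let $(p^\circ,H^\circ)$ be a conditionally independent copy of $(p_t,H_t)$ given $\mathcal F_{s-1}$. Both pairs lie in $tM$, so
$$2[Q_sp_t,Q_sH_t]=\mathbb E\langle p_t-p^\circ,H_t-H^\circ\rangle\ge0.$$
As $\kappa\ge0$, this implies $[Q_sY_t,Q_sH_t]\ge-[Q_se_t,Q_sH_t]$.

Next, $Q_sY_t+Q_sH_t=Q_sY_{t-1}-n_t$, and the two terms on the right are orthogonal. Taking squared norms gives
$$|Q_sY_t|^2\le|Q_sY_{t-1}|^2+|n_t|^2+2[Q_se_t,Q_sH_t]-|Q_sH_t|^2\le|Q_sY_{t-1}|^2+\delta_t.$$
Since $Q_sY_{s-1}=0$, it follows that
$$\sum_{l=s}^t|\Pi_lY_t|^2=|Q_sY_t|^2\le\sum_{l=s}^t\delta_l.\tag{14}$$

*Step 3: The noise term.* By (14), $-[n_t,Y_t]\le|n_t|\,|\Pi_tY_t|\le\delta_t$. For $1\le s<t$, we also have
$$[n_t,Y_s]=0,\qquad[n_s,Y_t]\le\tfrac12\delta_s+\tfrac12|\Pi_sY_t|^2.$$
Since $\lambda_{st}$ is nonnegative and nondecreasing in $s$, Abel summation of (14) yields
$$\sum_{s=1}^{t-1}\lambda_{st}|\Pi_sY_t|^2\le\sum_{s=1}^{t-1}\lambda_{st}(\delta_s+\delta_t).$$
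Expanding $B(n,Y)$ by Lemma C.1(a) and inserting these bounds, we get
$$-B(n,Y)\le2\sum_{s<t}\lambda_{st}(\delta_s+\delta_t)\le2\Sigma.$$
Together with (13), this gives $V_T\le8\Sigma$. ∎

#### C.4 Proof of Lemma 7.3

Set $U_t=0$ for $t\le0$. Let $\nu$ be a positive integer random variable with $\Pr(\nu>j)=\omega_j$, and put $\pi=\mu/(1+\mu)$. Substituting the first hypothesis into the second and summing by parts gives
$$U_T\le\pi\Big(\mathbb EU_{T-\nu}+\sum_{t=1}^T\omega_{T-t}b_t\Big).\tag{15}$$

Let $\nu_1,\nu_2,\dots$ be independent copies of $\nu$. Let $K\ge0$ be independent of them, with $\Pr(K\ge n)=\pi^n$. Put $Z=\nu_1+\dots+\nu_K$ and $\Omega_j=\Pr(Z>j)$. Conditioning on $K\ge1$ and on $\nu_1$ gives
$$\Omega_j=\pi\Big(\omega_j+\sum_{i=1}^j\Pr(\nu=i)\,\Omega_{j-i}\Big).$$
Induction in (15) now yields $U_T\le\sum_{t=1}^T\Omega_{T-t}b_t$.

We have $\mathbb EK=\mu$ and $\mathbb EK^2=\mu+2\mu^2\le3\mu^2$. Also, $\Pr(\nu>x)\le3/(x+1)$ for real $x\ge0$. If $Z>j$, then some summand exceeds $j/K$. A union bound gives
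$$\Omega_j\le\frac{3\,\mathbb EK^2}{j+1}\le\frac{9\mu^2}{j+1},$$
which proves the first conclusion. The second follows from
$$\sum_{j=0}^{T-1}\Omega_j=\mathbb E\min(Z,T)\le\mu\,\mathbb E\min(\nu,T)=\mu\sum_{j=0}^{T-1}\omega_j\le3\mu\log(T+1).\qquad∎$$
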